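# Counting the mean square derivatives of a Gaussian process under noise of unknown level

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a Gaussian process on $[0,1]$ with $r_0$ mean square derivatives, the last one $\beta_0$-Hölder in quadratic mean, and suppose that $X$ is locally nondeterministic of order $H=r_0+\beta_0$. We estimate $r_0$ from $n$ equally spaced values corrupted by independent sub-Gaussian noise. The noise level $\tau$ is bounded, unknown and possibly zero. Under the covariance condition of Blanke and Vial, our estimator errs with probability at most $e^{-c\Psi_n}$, where
$$\Psi_n=\min\big\{(n/\tau^2)^{1/(2H+1)},\ n\,\lambda(n)^{-1/(2H+2)}\big\}$$
and $\lambda(n)$ is of order $1$, $\ln n$ or $n^{2\beta_0-1}$ according as $\beta_0$ is below, at or above $1/2$. At $\tau=0$ this sharpens their bound. The order $\Psi_n$ is minimax among estimators whose consistency is uniform in the level and the law of the noise. Without the covariance condition, the estimator remains strongly consistent. For locally stationary processes in Gaussian noise of fixed positive level, with a second-order covariance condition if $\beta_0\ge3/4$, we find the exact constant in the exponent.

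## 1 Introduction

Consider a real Gaussian process $X$ on $[0,1]$ that is $r_0$ times differentiable in quadratic mean, with $X^{(r_0)}$ Hölder continuous of exponent $\beta_0\in[0,1[$. Put $H=r_0+\beta_0$. Blanke and Vial (2008) showed that $r_0$ can be recovered from one discretely observed path. Under local nondeterminism and an off-diagonal bound on a mixed derivative of the covariance, their Theorem 4.1 bounds the probability of error by
$$O\big(\exp(-D\min(n/\ln n,\ n^{2-2\beta_0}))\big).$$
The logarithm disappears if that derivative is bounded. For locally stationary processes, Blanke and Vial (2011, 2014) turned to quadratic variations. The later paper obtains the exponent $n/\lambda(n)$, with $\lambda$ as in the abstract, and the exponent $n$ under a bound on a higher derivative.

These estimators read the finest scale of the data, so they need exact observations. With noise of any fixed positive level, the 2008 estimator returns $0$ with probability tending to one, whatever $r_0$ is. We construct a single estimator that improves the 2008 theorem in four respects.

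- It allows sub-Gaussian noise of unknown bounded level $\tau\ge0$. Its exponent $\Psi_n$ has the optimal order among estimators that must work for all such noises.
- At $\tau=0$ it replaces the exponent $n/\lambda(n)$ by $n/\lambda(n)^{1/(2H+2)}$, which does not degenerate as $\beta_0\to1$.
- It is strongly consistent without the off-diagonal bound.
- For locally stationary processes in Gaussian noise, under the conditions of Theorem 4.3, it attains the Chernoff–Stein constant of a test that knows the covariance. For Brownian motion and fixed $\tau>0$, its probability of error is $\exp(-(1+o(1))\sqrt n/(4\tau))$.

Smoothness estimation under noise has been studied for fractional Brownian motion by Gloter and Hoffmann (2007) and Szymanski (2022), and for parametric stationary fields by Castruccio (2026), among others. These works concern rates and efficiency for a continuous parameter, rather than exponentially small probabilities of error.

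We borrow several ideas. Gloter and Hoffmann locate the last scale at which the signal exceeds the noise, and so do we. The noise variance is read from high frequencies, as in Munk and Schmidt-Hieber (2009). Reaching the Chernoff–Stein exponent by accepting only data that look typical under the null goes back to Hoeffding (1965); see Boucheron and Gassiat (2006) for error exponents in order testing. The spectral form of that exponent is classical for stationary signals observed over a long time (Sung, Tong and Poor, 2006; Zhang and Poor, 2010).

Section 2 gives the assumptions and examples. Section 3 bounds local periodograms from above and below. Section 4 defines the estimator and states the main results, and Section 5 contains the proofs.

## 2 The general framework

### 2.1 Assumptions

Let $\mu$ and $K$ be the mean and the covariance of $X$. Throughout, $r_0\in\mathbb N_0$, $\beta_0\in[0,1[$ and $H=r_0+\beta_0>0$.

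**Assumption 2.1 (A2.1).**

(i) $X$ has $r_0$ continuous derivatives in quadratic mean.

(ii) $\mathbb E(X^{(r_0)}(s)-X^{(r_0)}(t))^2\le C_1^2|s-t|^{2\beta_0}$.

(iii) $\mu$ has a bounded derivative of order $r_0+1$.

(iv) For some $C_2>0$ and all $0\le a<t<b\le1$,
$$\operatorname{Var}\big(X(t)\mid X(s),\ s\notin\,]a,b[\big)\ge C_2^2\Big(\frac{(b-t)(t-a)}{b-a}\Big)^{2H}.$$

**Assumption 2.2 (A2.2).** On $]0,1[^2\setminus\{s=t\}$, one of the following holds, the derivative being assumed to exist:

(i) $\beta_0=1/2$ and $|K^{(r_0+1,r_0+1)}(s,t)|\le C_3$;

(ii) $|K^{(r_0+1,r_0+1)}(s,t)|\le C_3|s-t|^{2\beta_0-2}$;

(iii) $|K^{(r_0+2,r_0+2)}(s,t)|\le C_3|s-t|^{2\beta_0-4}$.

A2.1 and A2.2(i),(ii) are the hypotheses of Blanke and Vial (2008). They allow any $\beta_0$ in A2.2(i), but the other values are covered by A2.2(ii). Condition A2.1(iv) is due to Plaskota, Ritter and Wasilkowski (2002). Condition A2.2(iii) and the local stationarity below are taken from Blanke and Vial (2014). The next assumption serves only for the exact constant.

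**Assumption 2.3 (A2.3).** We have $\beta_0>0$ and, for a positive continuous function $d_0$,
$$\lim_{h\to0}\ \sup_{0<|s-t|\le h}\Big|\frac{\mathbb E(X^{(r_0)}(s)-X^{(r_0)}(t))^2}{|s-t|^{2\beta_0}}-d_0(t)\Big|=0 .$$
If $\beta_0\ge3/4$, then A2.2(iii) holds.

For $x\ge1$, set
$$\lambda(x)=\begin{cases}1&\text{under A2.2(i), A2.2(iii), or A2.2(ii) with }\beta_0<1/2,\\ \ln(ex)&\text{under A2.2(ii) with }\beta_0=1/2,\\ x^{2\beta_0-1}&\text{under A2.2(ii) with }\beta_0>1/2,\\ x&\text{if A2.2 is not assumed.}\end{cases}$$
In all cases $\lambda(x)$ is nondecreasing and $\lambda(x)/x$ is nonincreasing.

We write $\mathcal H(r_0,\beta_0)$ for the class defined by A2.1 and the version of A2.2 in force, if any. A family in this class is *bounded* if $C_1,C_2,C_3$ and bounds on $\|\mu^{(r_0+1)}\|_\infty$ and $\sup_t\mathbb EX^{(i)}(t)^2$, $i\le r_0$, can be chosen in common.

The observations are
$$Y_j=X(j/n)+\tau\varepsilon_j,\qquad j=1,\dots,n.$$
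Fix $\bar\tau>0$ and $B\ge3$. The noise is *admissible* if $0\le\tau\le\bar\tau$ and the $\varepsilon_j$ are independent of each other and of $X$, centered, of variance one, with $\mathbb Ee^{u\varepsilon_j}\le e^{B^2u^2/2}$ for all real $u$. Its level and law are unknown and may depend on $n$. The estimator uses neither $\bar\tau$ nor $B$.

### 2.2 Examples

**Example 1.** The $r_0$-fold integrated fractional Brownian motion of index $\beta_0\in\,]0,1[$ satisfies A2.2(ii),(iii), and A2.3 with $d_0=1$. It satisfies A2.1 by Plaskota et al. (2002).

**Example 2.** Processes obeying the Sacks–Ylvisaker conditions satisfy A2.1 and A2.2(i). This and several stationary examples are treated in Blanke and Vial (2008, Section 2.2).

**Example 3.** Adding an independent Gaussian process cannot decrease the conditional variance in A2.1(iv). Hence A2.1 is preserved when we add an independent Gaussian process satisfying A2.1(i)–(iii). For instance, add $\xi f$ to Example 1, where $\xi$ is standard normal and $f^{(r_0)}$ is $\beta_0$-Hölder but nowhere differentiable. The sum satisfies A2.1 but not A2.2.

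## 3 Results on local periodograms

Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the admissible noise, and $n$ is always taken large. When a matrix acts on a function or a process, it acts on the vector of values at $1/n,\dots,n/n$. We set $p=r_0+2$ and $\ell=\lceil\ln n\rceil$.

### 3.1 A preliminary result

Write $\Delta_hf(t)=f(t+h)-f(t)$. Let $D_h(t)=\Delta_h^p(X-\mu)(t)$ if $[t,t+ph]\subset[0,1]$, and $D_h(t)=0$ otherwise.

**Lemma 3.1.** *Assume A2.1(i)–(iii) and let $0<h\le1$.*

*(a) Let $\chi\in C^\infty(\mathbb R)$ vanish outside $[0,1]$, and extend $\chi(X-\mu)$ by zero. For all real $t$,*
$$\big\|\Delta_h^p(\chi(X-\mu))(t)-\chi(t)D_h(t)\big\|_{L^2}\le C\|\chi\|_{C^p}\,h^{H+1}.$$

*(b) We have*
$$|\operatorname{Cov}(D_h(s),D_h(t))|\le Ch^{2H}\times\begin{cases}1&\text{always,}\\ \mathbf 1_{\{|s-t|\le2ph\}}+h&\text{under A2.2(i),}\\ (1+|s-t|/h)^{2\beta_0-2}&\text{under A2.2(ii),}\\ (1+|s-t|/h)^{2\beta_0-4}&\text{under A2.2(iii).}\end{cases}$$
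*Consequently, if $h\ge1/n$, the covariance matrix of $(D_h(j/n))_j$ has operator norm at most $Cnh^{2H+1}\lambda(1/h)$.*

### 3.2 Upper and lower bounds for local periodograms

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,1/8]$ and to $1$ on $[1/4,\infty[$. Put $\varphi_L(t)=\theta(Lt)\,\theta(L(1-t))$.

For an integer $1\le L\le\ell$, let $N=\lfloor n/L\rfloor$. Block $i\in\{0,\dots,L-1\}$ consists of the indices $iN+j$, $1\le j\le N$. The taper $\Phi_L$ is the diagonal $n\times n$ matrix with entry $\varphi_L(j/N)$ at $iN+j$, and $0$ beyond $LN$. By *frequency $u$ of block $i$* we mean the span of the vectors $\cos(2\pi uj/N)$ and $\sin(2\pi uj/N)$ supported on that block.

A *cell* is a quadruple of integers $\gamma=(L,i,k,k')$ with $k\ge1$ and $(1+1/\ell)k\le k'<N/2$. There are at most $\ell^2n^2$ cells. Let $\Pi_\gamma$ be the orthogonal projection on the frequencies $k<u\le k'$ of block $i$, and define
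$$I_\gamma(y)=\frac{\|\Pi_\gamma\Phi_Ly\|^2}{\nu_\gamma},\qquad \nu_\gamma=\operatorname{tr}(\Phi_L\Pi_\gamma\Phi_L).$$
This is a tapered periodogram averaged over a band, normalized so that $\mathbb EI_\gamma(\varepsilon)=1$. Its square root is a seminorm, and
$$(k'-k)/2\le\nu_\gamma\le2(k'-k)=\operatorname{rank}\Pi_\gamma .$$
The *reference cell* is $\gamma_*=(1,0,k_*,\lceil n/2\rceil-1)$, with $k_*=\lfloor n/25\rfloor$. Finally, $\Pi_{>k}$ is the projection on the frequencies $k<u\le N/2$ of a given block.

**Proposition 3.1.** *Assume A2.1(i)–(iii). For every block and $1\le k<N/2$,*
$$\mathbb E\|\Pi_{>k}\Phi_L(X-\mu)\|^2\le C\frac nL(kL)^{-2H}(1+L^{4p}k^{-2}).\tag{3.1}$$
*For every cell $\gamma=(L,i,k,k')$ and every $x\ge C$,*
$$I_\gamma(\mu)\le C\ell^{4p+1}nk^{-2r_0-3},\tag{3.2}$$
$$\mathbb P\big(I_\gamma(X)>x\,\ell^{4p+1}nk^{-2H-1}\big)\le e^{-cxk/\lambda(k)},\tag{3.3}$$
$$\mathbb P\big(I_{\gamma_*}(X)>x\,n^{-2H}\big)\le e^{-cxn/\lambda(n)}.\tag{3.4}$$

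The lower bound makes no use of A2.2.

**Proposition 3.2.** *Assume A2.1. There are $c_0>0$ and an integer $R\ge25$ such that, for $2\le k\le k_*$, the cell $\gamma(k)=(1,0,k,\min(Rk,\lceil n/2\rceil-1))$ satisfies*
$$\sup_{y\in\mathbb R^n}\mathbb P\big(I_{\gamma(k)}(X+y)\le c_0nk^{-2H-1}\big)\le e^{-k}.$$

Note that $\gamma(k_*)=\gamma_*$.

**Proposition 3.3.** *For every cell, every $y\in\mathbb R^n$ and every $x>0$, both $\mathbb P(I_\gamma(\varepsilon)>1+x)$ and $\mathbb P(I_\gamma(\varepsilon+y)<1-x)$ are at most $2\exp(-c(k'-k)\min(x,x^2))$.*

## 4 Estimation of the parameter $r_0$

### 4.1 The estimator

Let $\hat\sigma^2=I_{\gamma_*}(Y)$. Call a cell *significant* if $I_\gamma(Y)>(1+1/\ell)\hat\sigma^2$. Let $\hat k$ be the largest $k$ among the significant cells $(L,i,k,k')$, with $\hat k=1$ if there is none. With $b_n=\exp(\sqrt{\ln n})$, define
$$\hat r=\max\big(\{0\}\cup\{1\le r\le n:\ \hat\sigma^2\,\hat k^{2r+1}\le n\,b_n\}\big).$$

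The periodogram of $X$ at frequency $k$ is of order $nk^{-2H-1}$. It should therefore meet the floor $\hat\sigma^2$ where $\hat\sigma^2k^{2H+1}\approx n$, whether the floor comes from the noise or from $X$ itself. The factor $b_n$ exceeds every power of $\ell$ and is smaller than every positive power of $n$.

### 4.2 Consistency of the estimator

With $1/0=\infty$, put
$$m=(n/\tau^2)^{\frac1{2H+1}},\qquad m_0=n\,\lambda(n)^{-\frac1{2H+2}},\qquad\Psi_n=\min(m,m_0),$$
and $M_r=\min\big(n,(n/\tau^2)^{1/(2r+1)}\big)$. For large $n$ we have $n^c\le\Psi_n\le M_{r_0}$.

**Theorem 4.1.** *There are $c>0$ and $n_0$, uniform over any bounded family, such that the following holds for all $n\ge n_0$ and every admissible noise.*

*(i) Under A2.1 and A2.2,*
$$\mathbb P(\hat r\ne r_0)\le\exp(-c\Psi_n).$$

*(ii) Under A2.1 alone, so that $m_0=n^{(2H+1)/(2H+2)}$,*
$$\mathbb P(\hat r\ne r_0)\le\exp(-c\Psi_n)+\mathbf 1_{\{r_0\ge1\}}\exp\big(-(\ln n)^2M_{r_0}^{2\beta_0}\big).$$

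Both bounds are summable in $n$, so the Borel–Cantelli lemma gives the following.

**Corollary 4.1.** *Under A2.1 alone and with admissible noise, almost surely $\hat r=r_0$ for all large $n$.*

**Remarks.**

- In (i), for fixed $\tau>0$, the exponent is of order $n^{1/(2H+1)}$.
- For $\tau=0$, under A2.1 and A2.2(ii), the exponents compare as follows. The second row persists for all $\tau^2\le nm_0^{-2H-1}$.

| | $\beta_0<1/2$ | $\beta_0=1/2$ | $\beta_0>1/2$ |
|---|---|---|---|
| Blanke and Vial (2008) | $n/\ln n$ | $n/\ln n$ | $n^{2-2\beta_0}$ |
| Theorem 4.1 | $n$ | $n/(\ln n)^{1/(2r_0+3)}$ | $n^{(2r_0+3)/(2H+2)}\ge n^{3/4}$ |

### 4.3 Optimality

The constant estimator $r_0$ never errs on $\mathcal H(r_0,\beta_0)$, so a lower bound needs some requirement outside this class. Fix $z\ge0$. Let $Z$ be $z$ times an $(r_0+1)$-fold integrated Brownian motion, independent of everything else. A subscript on $\mathbb P$ indicates the signal. We ask of an estimator $\tilde r$ that
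$$\mathbb P_Z(\tilde r=r_0)\le1/2\quad\text{for all large $n$, uniformly over admissible noises.}\tag{C}$$
For $z>0$, this holds for every estimator that is consistent at the single process $Z$, uniformly in the noise. By Theorem 4.1, $\hat r$ is such an estimator.

**Theorem 4.2.** *Suppose that $\mathcal H(r_0,\beta_0)$ is not empty.*

*(i) Let a version of A2.2 be in force, or let $r_0\ge1$. There are a bounded family $\mathcal F\subset\mathcal H(r_0,\beta_0)$ and a constant $C$ such that every estimator satisfying (C) obeys*
$$\sup_{X\in\mathcal F}\mathbb P_X(\tilde r\ne r_0)\ge\exp(-C\Psi_n)$$
*for all large $n$ and Gaussian noise of any level $\tau\in[0,\bar\tau]$.*

*(ii) Let $r_0\ge1$, $\tau=0$ and $0<\eta<1$, and do not assume A2.2. There is a bounded family $\mathcal F\subset\mathcal H(r_0,\beta_0)$ with the following property. If $\tilde r$ is consistent at every process that satisfies A2.1 and A2.2(ii) with $r_0-1$ derivatives, then for all large $n$*
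$$\sup_{X\in\mathcal F}\mathbb P_X(\tilde r\ne r_0)\ge\exp(-n^{2\beta_0+\eta}).$$

Under local stationarity the constant can be identified, and A2.1(iv) is not needed. Put $a_0=\Gamma(2\beta_0+1)\sin(\pi\beta_0)$ and
$$\kappa=\frac{H}{(2H+1)\sin\frac{\pi}{2H+1}}\int_0^1\big(a_0d_0(t)\big)^{\frac1{2H+1}}dt .$$

**Theorem 4.3.** *Assume A2.1(i)–(iii), A2.2 and A2.3. Let the noise be Gaussian, with $0<\tau\le\bar\tau$ and $m=o(m_0)$; the last condition holds for every fixed $\tau$.*

*(i) $\displaystyle\lim_{n\to\infty}m^{-1}\ln\mathbb P_X(\hat r\ne r_0)=-\kappa$.*

*(ii) Every estimator with $\mathbb P_{\mu+Z}(\tilde r=r_0)\le1/2$ for all large $n$ satisfies*
$$\liminf_{n\to\infty}m^{-1}\ln\mathbb P_{X+Z}(\tilde r\ne r_0)\ge-\kappa.$$

**Remarks.**

- The process $X+Z$ satisfies the assumptions of Theorem 4.3 with the same $\kappa$, and it equals $X$ when $z=0$. The competitor in part (ii) may know $\mu$, $K$ and $\tau$.
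- For Gaussian noise and $m\le m_0$, the proof of Theorem 4.2(i) applies to arbitrary observation points, even if they are chosen sequentially.
- For $m>m_0$, Theorem 4.2(i) uses the fact that the level and the law of the noise are unknown. It does not restrict estimators built for data known to be exact.
- For $\tau=0$ and $r_0\ge1$, Theorem 4.2 shows that both powers of $n$ in Theorem 4.1(ii) are sharp. We do not claim that the second term there is sharp for $\tau>0$.

## 5 Proofs

For a matrix $A$, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values. Let $\|A\|$, $\|A\|_2$ and $\|A\|_1$ be its operator, Hilbert–Schmidt and trace norms. Put
$$e_d(A)=\min_{\operatorname{rank}A'\le d}\|A-A'\|_2=\Big(\sum_{i>d}s_i(A)^2\Big)^{1/2}.$$
Let $\Sigma$ be the covariance matrix of $(X(j/n))_j$, and $T=\Sigma^{1/2}$. We use the following standard facts.

**(F1)** Gaussian concentration. A centered Gaussian vector $V$ satisfies, for $y>0$,
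$$\mathbb P\big(\|V\|>(\mathbb E\|V\|^2)^{1/2}+y\big)\le\exp\big(-y^2/(2\|\operatorname{Cov}V\|)\big).$$

**(F2)** A Gaussian vector with any mean satisfies $\mathbb Ee^{-\|V\|^2/2}\le\det(I+\operatorname{Cov}V)^{-1/2}$.

**(F3)** The Hanson–Wright inequality (Rudelson and Vershynin, 2013). With $c$ depending only on $B$,
$$\mathbb P(|\varepsilon^\top A\varepsilon-\operatorname{tr}A|>y)\le2\exp\big(-c\min(y^2/\|A\|_2^2,\ y/\|A\|)\big).$$

**(F4)** The inequality of Šidák (1967). Countably many centered, jointly Gaussian variables satisfy $\mathbb P(|V_i|\le y_i\ \forall i)\ge\prod_i\mathbb P(|V_i|\le y_i)$.

**(F5)** Lidskii's inequality. If $f$ is $1$-Lipschitz on $[0,\infty[$ and $A,A'$ are positive semidefinite, then $|\operatorname{tr}f(A)-\operatorname{tr}f(A')|\le\|A-A'\|_1$.

**(F6)** If $Q_0(E)\ge1/2$, then $Q_1(E)\ge\frac14\exp(-2\,\mathrm{KL}(Q_0\|Q_1))$. Indeed, data processing gives $\mathrm{KL}(Q_0\|Q_1)\ge-Q_0(E)\ln Q_1(E)-\ln2$.

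### 5.1 Proof of Lemma 3.1

We may take $\mu=0$. Inside $[0,1]$ we have $\|\Delta_h^jX\|_{L^2}\le Ch^j$ for $j\le r_0$, and $\|\Delta_h^{r_0+1}X\|_{L^2}\le Ch^H$.

(a) If $[t,t+ph]\subset[0,1]$, use the Leibniz formula
$$\Delta_h^p(\chi X)(t)=\sum_{i=0}^p\binom pi\Delta_h^i\chi(t)\,\Delta_h^{p-i}X(t+ih).$$
The term $i=0$ is $\chi(t)D_h(t)$. Up to a factor $C\|\chi\|_{C^p}$, the term $i=1$ has norm at most $h^{H+1}$, and the others at most $h^p\le h^{H+1}$.

Otherwise the interval contains a point where $\chi$ vanishes with all its derivatives. Then $|\chi|\le C\|\chi\|_{C^p}h^p$ on the interval, and the bound follows again.

(b) When $[t,t+ph]\subset[0,1]$,
$$D_h(t)=\int_{[0,h]^{r_0}}\Delta_h^2X^{(r_0)}(t+u_1+\dots+u_{r_0})\,du,\tag{5.1}$$
with no integral if $r_0=0$. The Cauchy–Schwarz inequality gives the first bound, and hence all the bounds for $|s-t|\le2ph$.

For $|s-t|>2ph$, apply the mean value theorem in each variable of $K^{(r_0,r_0)}$. The covariance is then at most $Ch^{2r_0+2j}\sup|K^{(r_0+j,r_0+j)}|$ in absolute value, for $j=1$ or $2$. The supremum runs over pairs of points at distance at least $|s-t|/2$, which gives the other bounds.

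Finally, the operator norm is at most the largest absolute row sum, which is $O(nh^{2H+1}\lambda(1/h))$ in each case. ∎

### 5.2 Proof of Proposition 3.1

Let $\bar q=\lceil N/k\rceil$. For $k<u\le N/2$,
$$\frac1{\bar q}\sum_{q=1}^{\bar q}|e^{2\pi\mathrm iuq/N}-1|^2\ge2-\frac{2}{\bar q\sin(\pi u/N)}\ge1 .$$
By Jensen's inequality the average of the $2p$-th powers is also at least $1$. By Parseval's identity, $\|\Pi_{>k}v\|^2$ is therefore at most the average, over $q\le\bar q$, of the squared norm of the $p$-th cyclic difference of $v$ at lag $q$ on the block.

Let $\chi(t)=\varphi_L((nt-iN)/N)$, so that $\|\chi\|_{C^p}\le CL^{2p}$. For a function $f$, the cyclic difference of $\Phi_Lf$ is the $N$-periodization of the sequence $\Delta^p_{q/n}(\chi f)(j/n)$. This sequence is supported on at most $(p+1)N$ consecutive integers. Hence
$$\|\Pi_{>k}\Phi_Lf\|^2\le\frac{p+1}{\bar q}\sum_{q=1}^{\bar q}\sum_{j\in\mathbb Z}\big|\Delta^p_{q/n}(\chi f)(j/n)\big|^2.\tag{5.2}$$
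The lags $h=q/n$ satisfy $1/n\le h\le\min(1,2/(kL))$.

Taking $f=X-\mu$ and using Lemma 3.1 gives (3.1). Taking $f=\mu$, for which $|\Delta_h^p(\chi\mu)|\le CL^{2p}h^{r_0+1}$, gives
$$\|\Pi_{>k}\Phi_L\mu\|^2\le CL^{4p}nk^{-2r_0-2}.$$

For a centered vector $V$ we have $\|\operatorname{Cov}V\|=\sup\{\|\mathbb E\zeta V\|^2:\mathbb E\zeta^2\le1\}$. Apply (5.2) to $f=\mathbb E\,\zeta(X-\mu)$. In Lemma 3.1, bound the main term by its operator norm and the remainder by its trace. For $V=\Pi_{>k}\Phi_L(X-\mu)$ this gives
$$\|\operatorname{Cov}V\|\le C\max_h\big(nh^{2H+1}\lambda(1/h)+L^{4p}nh^{2H+2}\big)\le CL^{4p}nk^{-2H-1}\lambda(k).$$
By (F1), for $x\ge C$,
$$\mathbb P\big(\|\Pi_{>k}\Phi_LX\|^2>xL^{4p}nk^{-2H}\big)\le e^{-cxk/\lambda(k)}.$$
Since $\nu_\gamma\ge k/(2\ell)$ and $\nu_{\gamma_*}\ge cn$, (3.2)–(3.4) follow. ∎

### 5.3 Proof of Proposition 3.2

Let $q=\lfloor n/(25k)\rfloor\ge n/(50k)$. Choose $10kq$ consecutive indices $j$ with $j/n\in[1/4,3/4]$, where the taper $\Phi_1$ equals one. Split them modulo $q$ into $q$ sets of $10k$ points.

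Let $\Sigma'$ be the covariance matrix of $X$ on one of these sets. By A2.1(iv), the variance of each coordinate given the others is at least $ck^{-2H}$. These conditional variances are the reciprocals of the diagonal entries of $(\Sigma')^{-1}$, so $\operatorname{tr}(\Sigma')^{-1}\le Ck^{2H+1}$. By the Cauchy–Schwarz inequality, the $6k$ smallest eigenvalues of $\Sigma'$ sum to at least $ck^{1-2H}$.

A matrix of rank at most $4k$ has rank at most $4k$ on each of these $q$ sets of rows. Summing over the sets,
$$e_{4k}(\Phi_1T)^2\ge c\,q\,k^{1-2H}\ge c_1nk^{-2H}.$$

Let $k'$ be the upper frequency of $\gamma(k)$. Then $\Phi_1T$ is the sum of three matrices: $A=\Pi_{\gamma(k)}\Phi_1T$, a matrix of rank at most $2k+1$, and $\Pi_{>k'}\Phi_1T$. If $k'=\lceil n/2\rceil-1$, the last one has rank at most one. If $k'=Rk$, then by (3.1) its squared Hilbert–Schmidt norm is at most $c_1nk^{-2H}/4$, provided $R$ is a large constant. In both cases, since $3k+2\le4k$,
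$$e_k(A)^2\ge c_1nk^{-2H}/4.$$
As $\operatorname{rank}A\le2Rk$, we get $s_k(A)^2\ge c_1nk^{-2H-1}/(8R)$.

Projecting on the first $k$ left singular vectors of $A$ gives
$$\|\Pi_{\gamma(k)}\Phi_1(X+y)\|^2\ge s_k(A)^2\|V\|^2,$$
where $V$ is Gaussian in $\mathbb R^k$ with identity covariance. By Markov's inequality and (F2) applied to $e^{3/2}V$,
$$\mathbb P(\|V\|^2\le e^{-3}k)\le e^{k/2}(1+e^3)^{-k/2}\le e^{-k}.$$
Since $\nu_{\gamma(k)}\le2Rk$, the result follows. ∎

### 5.4 Proof of Proposition 3.3

The matrix $A=\Phi_L\Pi_\gamma\Phi_L$ satisfies $0\le A\le I$ and $\|A\|_2^2\le\operatorname{tr}A=\nu_\gamma$. So (F3) gives the first bound.

For the second, let $\Pi'$ project on the orthogonal complement of $\Pi_\gamma\Phi_Ly$ within the range of $\Pi_\gamma$. Then
$$\|\Pi_\gamma\Phi_L(\varepsilon+y)\|\ge\|\Pi'\Phi_L\varepsilon\|,\qquad\nu_\gamma-1\le\operatorname{tr}(\Phi_L\Pi'\Phi_L)\le\nu_\gamma.$$
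If $x\ge2/\nu_\gamma$, apply (F3) again. For smaller $x$ the claimed bound exceeds one when $c$ is small. ∎

### 5.5 Proof of Theorem 4.1

We first treat a deterministic smooth signal.

**Lemma 5.1.** *Fix $r\ge1$. Suppose that $f\in\mathbb R^n$ satisfies*
$$I_\gamma(f)\le b_n^{1/2}nk^{-2r-1}\quad\text{for all cells with }k\ge M_r/50.\tag{5.3}$$
*Then, for the data $Y=f+\tau\varepsilon$ and $n\ge n_0(r,B,\bar\tau)$, we have $\mathbb P(\hat r<r)\le e^{-\ell M_r}$.*

*Proof.* Write $M=M_r$, so that $\tau^2\le nM^{-2r-1}$ and $k_*\ge M/50$. By Proposition 3.3, $I_{\gamma_*}(\varepsilon)\le\ell^2$ outside an event of probability at most $2e^{-cn\ell^2}$. We then have
$$\hat\sigma^2\le2\tau^2\ell^2+2I_{\gamma_*}(f)\le Cb_n^{1/2}nM^{-2r-1}.$$
The event $\hat r<r$ means $\hat\sigma^2\hat k^{2r+1}>nb_n$, so it forces $\hat k\ge\ell^5M$. This is impossible if $\ell^5M>n$.

Suppose that $\ell^5M\le n$, which implies $\tau>0$. By Proposition 3.3, outside an event of probability at most $4\ell^2n^2e^{-c\ell^2M}$,
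$$\hat\sigma^2\ge\Big(1-\frac1{4\ell}\Big)\tau^2,\qquad I_\gamma(\varepsilon)\le1+\frac1{4\ell}\quad\text{for all cells with }k\ge\ell^5M.$$
For those cells, $I_\gamma(\tau\varepsilon)\le(1+\frac2{3\ell})\hat\sigma^2$. If $\hat r<r$, one of them is significant and has $k=\hat k$. By the triangle inequality it satisfies
$$I_\gamma(f)^{1/2}\ge\hat\sigma\Big(\sqrt{1+\tfrac1\ell}-\sqrt{1+\tfrac2{3\ell}}\Big)\ge\frac{\hat\sigma}{9\ell}.$$
Now (5.3) gives $\hat\sigma^2\hat k^{2r+1}\le81\ell^2b_n^{1/2}n<nb_n$, a contradiction. The two exceptional events have total probability at most $e^{-\ell M}$ for large $n$. ∎

**(a) Underestimation.** Let $r_0\ge1$, $M=M_{r_0}$ and $\Theta=M^{2\beta_0+1}/\lambda(M)\ge1$. For $k\ge M/50$ we have $k^{2\beta_0+1}/\lambda(k)\ge c\Theta$.

Apply (3.3) with $x=b_n^{1/2}\ell^{-4p-1}k^{2\beta_0}$. The probability that $X$ violates (5.3) with $r=r_0$ is at most
$$\ell^2n^2\exp(-cb_n^{1/2}\ell^{-4p-1}\Theta)\le e^{-\ell^2\Theta}.$$
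Conditioning on $X$ and using Lemma 5.1, we obtain
$$\mathbb P(\hat r<r_0)\le e^{-\ell M}+e^{-\ell^2\Theta}.\tag{5.4}$$
Under A2.2 we have $\lambda(x)\le x^{2\beta_0}$, so $\Theta\ge M\ge\Psi_n$. Without A2.2, $\Theta=M^{2\beta_0}$. This part did not use A2.1(iv).

**(b) Overestimation.** Write $\Psi=\Psi_n$ and apply (3.4) with $x=C(n/\Psi)^{2H+1}$. Since
$$(n/\Psi)^{2H+1}\,n/\lambda(n)=m_0^{2H+2}\,\Psi^{-2H-1}\ge\Psi,$$
we have $I_{\gamma_*}(X)\le Cn\Psi^{-2H-1}$ with probability at least $1-e^{-c\Psi}$. Also $\tau^2\le n\Psi^{-2H-1}$, and $I_{\gamma_*}(\varepsilon)\le2$ with probability at least $1-2e^{-cn}$. Thus, for some constant $C_0$, with probability at least $1-3e^{-c\Psi}$,
$$\hat\sigma^2\le C_0n\Psi^{-2H-1}.\tag{5.5}$$

Let $\delta=\min\{\frac1{50},\frac12(c_0/(2C_0))^{1/(2H+1)}\}$. Apply Proposition 3.2 conditionally on $\varepsilon$. With probability at least $1-2e^{-\delta\Psi}$,
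$$I_{\gamma(k)}(Y)>c_0nk^{-2H-1}\quad\text{for all }\delta\Psi\le k\le k_*.\tag{5.6}$$

Assume (5.5) and (5.6), and define $v$ by $c_0nv^{-2H-1}=2\hat\sigma^2$. Then $v\ge2\delta\Psi$ by (5.5), and $v\le k_*$ by (5.6) at $k=k_*$. By (5.6) again, the cell $\gamma(\lfloor v\rfloor)$ is significant. Hence $\hat k\ge v/2$ and
$$\hat\sigma^2\hat k^{2r_0+3}\ge cnv^{2-2\beta_0}\ge cn\Psi^{2-2\beta_0}>nb_n .$$
So $\hat r\le r_0$. We conclude that $\mathbb P(\hat r>r_0)\le5e^{-c\Psi}$, which together with (5.4) proves the theorem. ∎

### 5.6 Proof of Theorem 4.2

Fix a centered $X\in\mathcal H(r_0,\beta_0)$ with continuous paths. We need a small ball bound of a well-known type; see Li and Shao (2001) for the method.

**Lemma 5.2.** *For $x\ge1$, $\mathbb P(\|X\|_\infty\le x^{-H})\ge e^{-Cx}$.*

*Proof.* Let $X_l$ be the piecewise Lagrange interpolant of $X$ of degree $p$, with equally spaced knots, on $2^l$ equal intervals. Put $X_{-1}=0$. Taylor's formula gives $\sup_t\|X(t)-X_l(t)\|_{L^2}\le C2^{-lH}$.

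The sup norm of $X_l-X_{l-1}$ is at most a constant times its largest absolute value at the knots. There are at most $C2^l$ knot values, each with standard deviation at most $C2^{-lH}$.

Let $2^{l_0}\le x<2^{l_0+1}$. If, for every $l$, the knot values of level $l$ are bounded by $cx^{-H}2^{-|l-l_0|H/2}$, then $\|X\|_\infty\le x^{-H}$. By (F4), minus the logarithm of the probability of this event is at most
$$C\sum_{l\le l_0}2^l(1+l_0-l)+C\sum_{l>l_0}2^l\exp(-c2^{(l-l_0)H})\le Cx.\qquad∎$$

**Part (i), case $m\le m_0$.** Let $f$ be deterministic with $\|f\|_\infty\le m^{-H}$. The Kullback divergence between the laws of the data under the signals $Z$ and $Z+f$ is at most $n\|f\|_\infty^2/(2\tau^2)\le m/2$. By the chain rule, this also holds for sequentially chosen points. Conditioning on $X$ and using (C), (F6) and Lemma 5.2,
$$\mathbb P_{X+Z}(\tilde r\ne r_0)\ge\tfrac14e^{-m}e^{-Cm}.$$

**Part (i), case $m>m_0$.** We add to $X$ a perturbation that imitates white noise with probability at least $e^{-Cm_0}$. Put
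$$\alpha=m_0/n\le1,\qquad a=4m_0^{-H}\alpha^{-1/2}.$$
Then $\tau\le a/4$ and $a^2\le16n^{-2H}\lambda(n)\to0$. This is where we use $r_0\ge1$ when A2.2 is not in force.

*Step 1: the perturbation.* We construct a centered Gaussian vector $U_j=\xi+U_j'$, $1\le j\le n$, independent of $X$, such that $\xi$ is independent of $U'$ and
$$\operatorname{Var}U_j\le C,\qquad\operatorname{Var}\xi\ge c\lambda(n)/n.$$

- Under A2.2(i), or without A2.2, take $U'=0$ and $\operatorname{Var}\xi=\lambda(n)/n$.
- Under A2.2(iii), take independent standard normal $U_j$, and let $\xi$ be their average.
- Under A2.2(ii), take $U=\sum_{1\le2^l\le n}2^{-l(1-\beta_0)}U^{(l)}$ with independent $U^{(l)}$. Here $U^{(l)}$ is constant on each of $\lceil n/2^l\rceil$ consecutive runs of at most $2^l$ indices, with independent standard normal values. Let $\xi_l$ be the average of these values, and $\xi=\sum_l2^{-l(1-\beta_0)}\xi_l$. Then
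$$\operatorname{Var}\xi\ge\frac1{2n}\sum_{1\le2^l\le n}2^{l(2\beta_0-1)}\ge\frac{c\lambda(n)}n,\qquad|\operatorname{Cov}(U_j,U_{j'})|\le C(1+|j-j'|)^{2\beta_0-2}.$$

Let $\psi$ be smooth and supported in $]-\frac12,\frac12[$, with $\psi(0)=1$. For $w\in[-3,3]^n$ set
$$V_w(t)=n^{-H}\sum_{j=1}^nw_jU_j\,\psi(nt-j).$$
We have $\|V_w^{(i)}(t)\|_{L^2}\le Cn^{i-H}$ for $i\le p$. So $V_w$ satisfies A2.1(i)–(iii) with constants free of $n$ and $w$.

If $s$ and $t$ lie in the bumps $j$ and $j'$, then $|s-t|\le(1+|j-j'|)/n$. For $i=1,2$, the derivative of order $(r_0+i,r_0+i)$ of the covariance of $V_w$ is there bounded by $Cn^{2i-2\beta_0}|\operatorname{Cov}(U_j,U_{j'})|$. Hence $V_w$ satisfies the version of A2.2 in force, again with a fixed constant. So does $Z$. By Example 3, the processes $X+Z+V_w$, over all $n$ and $w$, form a bounded family $\mathcal F\subset\mathcal H(r_0,\beta_0)$. It contains $X+Z$.

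*Step 2: a rare event.* Let
$$E=\big\{\|X\|_\infty\le m_0^{-H},\ \ |\xi-n^Ha|\le\alpha^{-H},\ \ \max_j|U_j'|\le\alpha^{-H}\big\}.$$
The three conditions are independent. The first has probability at least $e^{-Cm_0}$ by Lemma 5.2. Since $n^Ha=4\alpha^{-H-1/2}$ and $\alpha^{2H+2}=1/\lambda(n)$, the second has probability at least
$$c\exp\big(-C\alpha^{-2H-1}n/\lambda(n)\big)=ce^{-Cm_0}.$$
For the third, $-\ln\mathbb P(|U_j'|\le\alpha^{-H})\le C\alpha$, so (F4) gives probability at least $e^{-Cn\alpha}$. Thus $\mathbb P(E)\ge e^{-Cm_0}$. On $E$,
$$(X+V_w)(j/n)=a(x_j+y_jw_j),\qquad|x_j|\le\sqrt\alpha/4,\quad|y_j-1|\le\sqrt\alpha/2,$$
where $x_j$ and $y_j$ depend only on $(X,U)$.

*Step 3: comparison with noise.* Let $g(u)=\cos^2(\pi u/2)\mathbf 1_{[-1,1]}(u)$, a density with variance $\frac13-\frac2{\pi^2}>\frac19$. Let $w_j^0$ be independent with density $g$. By Hoeffding's lemma, $\mathbb Ee^{uw_j^0}\le e^{u^2/2}$. Since $B\ge3$ and $a\to0$, the noise $aw_j^0+\tau\varepsilon_j$ is admissible for large $n$. Let $Q_0$ be the law of the data with this noise and the signal $Z$. By (C), $Q_0(\tilde r\ne r_0)\ge1/2$.

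Now draw the $w_j$ independently from the density $(1-\frac\alpha2)g+\frac\alpha{12}\mathbf 1_{[-3,3]}$, and condition on $(X,U)$ in $E$. Let $g_j$ be the density of $x_j+y_jw_j$, and let $\tilde g_j(u)=y_j^{-1}g((u-x_j)/y_j)$. Then
$$\|g_j-\tilde g_j\|_{L^1}\le\alpha,\qquad g_j\ge\tilde g_j/2+\alpha/18\ \text{ on }[-1,1].$$
Since $\sqrt g$ is Lipschitz, $|\sqrt g-\sqrt{\tilde g_j}|\le C\sqrt\alpha\,\mathbf 1_{[-2,2]}$. It follows that $g\le Cg_j$, and therefore
$$\mathrm{KL}(g\|g_j)\le\int\frac{(g-g_j)^2}{g_j}\le C\int(\sqrt g-\sqrt{g_j})^2\le C\alpha .$$

Multiplying by $a$ and adding $Z+\tau\varepsilon$ cannot increase the divergence. So the conditional law $Q_1$ of the data satisfies $\mathrm{KL}(Q_0\|Q_1)\le Cn\alpha=Cm_0$. By (F6), the average over $w$ of $\mathbb P_{X+Z+V_w}(\tilde r\ne r_0)$ is at least $\frac14e^{-Cm_0}\,\mathbb P(E)$. This proves (i).

**Part (ii).** Put $\delta=\eta/3$. Let $Z'$ be an independent $(r_0-1)$-fold integrated fractional Brownian motion of index $1-\delta/2$. For each $s\in[1,2]$, the process $X+sZ'$ satisfies A2.1 and A2.2(ii) with $r_0-1$ derivatives. By dominated convergence,
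$$\int_1^2\mathbb P_{X+sZ'}(\tilde r\ne r_0)\,ds\to1.$$
The paths of $Z'$ lie in a fixed ball of the Hölder space $C^{r_0-\delta}$ with probability at least $3/4$. So, for large $n$, some $f$ in that ball satisfies $\int_1^2\mathbb P_{X+sf}(\tilde r\ne r_0)\,ds\ge1/2$.

Let $f_j$ be the Taylor polynomial of $f$ of degree $r_0-1$ at $j/n$. On $[j/n,(j+1)/n]$ put
$$\tilde f(t)=f_j(t)+\theta(nt-j)\big(f_{j+1}(t)-f_j(t)\big).$$
The function $\tilde f$ is smooth and agrees with $f$ on the grid. On that interval, the $i$-th derivative of $f_{j+1}-f_j$ is $O(n^{i-r_0+\delta})$. Therefore $\|\tilde f^{(i)}\|_\infty\le Cn^{\max(0,\,i-r_0+\delta)}$ for $i\le r_0+1$.

With $\xi$ an independent standard normal variable, the processes $X+\xi n^{-\beta_0-\delta}\tilde f$ thus form a bounded family, as $n$ varies and $f$ runs over the ball. The density of $\xi n^{-\beta_0-\delta}$ on $[1,2]$ is at least $c\exp(-2n^{2\beta_0+2\delta})$. For the function $f$ chosen above, the probability of error is at least half of this number. Since $2\delta<\eta$, (ii) follows. ∎

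### 5.7 Proof of Theorem 4.3

Set
$$F(s)=\ln(1+s)-\frac s{1+s},\qquad s(t,x)=a_0d_0(t)(2\pi x)^{-2H-1}.$$
For $b>1$,
$$\int_0^\infty\ln(1+x^{-b})\,dx=\frac{\pi}{\sin(\pi/b)}=b\int_0^\infty\frac{dx}{1+x^b}.$$
Taking $b=2H+1$ gives
$$\kappa=\int_0^1\!\!\int_0^\infty F(s(t,x))\,dx\,dt.$$

Fix $\delta\in\,]0,1[$ and an integer $L$. For $0\le j\le L$ put $x_j=\delta+j(\delta^{-1}-\delta)/L$ and $k_j=\lfloor x_jm/L\rfloor$. Since $m\to\infty$ and $m=o(n)$, the quadruples $\gamma_{ij}=(L,i,k_{j-1},k_j)$, $0\le i<L$, $1\le j\le L$, are cells for large $n$. Their projections are mutually orthogonal. Put
$$\Phi=\Phi_L,\qquad\Pi=\sum_{i,j}\Pi_{\gamma_{ij}},\qquad S=\sum_{i,j}s(i/L,x_j)\,\Pi_{\gamma_{ij}} .$$
Then $\operatorname{rank}\Pi\le2m/\delta$.

We write $o_L(1)$ for a quantity such that $\lim_{L\to\infty}\limsup_{n\to\infty}|o_L(1)|=0$ for each fixed $\delta$. By convergence of Riemann sums,
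$$\frac{\operatorname{tr}F(S)}{2m}=\int_0^1\!\!\int_\delta^{1/\delta}F(s(t,x))\,dx\,dt+o_L(1).\tag{5.7}$$
The following Szegő-type approximation is proved in Section 5.8.

**Lemma 5.3.** $\|\tau^{-2}\Pi\Phi\Sigma\Phi\Pi-S\|_1=m\,o_L(1)$.

**(a) Upper bound in (i).** By (5.4), $\mathbb P(\hat r<r_0)\le2e^{-\ell m}$, which is negligible. Fix $\eta\in\,]0,1[$ and let $E=\{|\hat\sigma^2/\tau^2-1|\le\eta/2\}$. We have $\tau^2n^{2H}=(n/m)^{2H+1}\to\infty$. So (3.4), Proposition 3.3 and the triangle inequality give
$$\mathbb P(E^c)\le\exp\big(-c_\eta\,m\,(m_0/m)^{2H+2}\big)+4e^{-c_\eta n}.$$
This is negligible too, because $m=o(m_0)$.

On $E$, if some $\gamma_{ij}$ is significant, then
$$\hat\sigma^2\hat k^{2r_0+3}\ge\tfrac12\tau^2k_0^{2r_0+3}\ge c_{\delta,L}\,nm^{2-2\beta_0}>nb_n.$$
Hence on $E\cap\{\hat r>r_0\}$ we have $I_{\gamma_{ij}}(Y)\le(1+\eta)\tau^2$ for all $i,j$. With $V=\tau^{-1}\Pi\Phi Y$ and $W=S(I+S)^{-1}$, this implies
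$$\|W^{1/2}V\|^2\le(1+\eta)\operatorname{tr}W.$$

The matrix $\Pi-\Pi\Phi^2\Pi$ is positive semidefinite. Its trace is at most $L^{-1}\operatorname{rank}\Pi$, because $\Pi$ has constant diagonal on the blocks. With Lemma 5.3 we get $\|\operatorname{Cov}V-(\Pi+S)\|_1=m\,o_L(1)$.

Since $W^{1/2}(\Pi+S)W^{1/2}=S$ and $\|W\|\le1$, Markov's inequality, (F2) and (F5) yield
$$\begin{aligned}\ln\mathbb P(E,\ \hat r>r_0)&\le\frac{1+\eta}2\operatorname{tr}W-\frac12\ln\det(I+S)+m\,o_L(1)\\&\le-\frac12\operatorname{tr}F(S)+\frac{\eta m}\delta+m\,o_L(1).\end{aligned}$$
Use (5.7), and let $n\to\infty$, $\eta\to0$, $L\to\infty$ and $\delta\to0$, in this order. We obtain $\limsup m^{-1}\ln\mathbb P(\hat r\ne r_0)\le-\kappa$.

**(b) A bound on the divergence.** Let $A=T/\tau$. We claim that
$$\limsup_{n\to\infty}\frac1m\sum_iF(s_i(A)^2)\le2\kappa.\tag{5.8}$$

Cut $[0,1]$ into $k$ equal intervals, and replace $X-\mu$ on each by a mean square Taylor polynomial of degree $r_0$. Suppose that a set $J$ of grid points meets $k''$ of these intervals, and let $A_J$ consist of the corresponding rows of $A$. Then
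$$e_{(r_0+1)k''}(A_J)^2\le C|J|\,k^{-2H}\tau^{-2}.\tag{5.9}$$
Taking all rows, and using $\|A\|_2^2\le Cn/\tau^2=Cm^{2H+1}$ for the first few $i$, we obtain
$$s_i(A)^2\le C(m/i)^{2H+1}.\tag{5.10}$$

The difference $A-\Pi\Phi A$ has three parts. In their bounds, $C$ does not depend on $\delta$ or $L$.

- The frequencies $u\le k_0$ of $\Phi A$ contribute a matrix of rank at most $2\delta m+L$.
- The frequencies $u>k_L$ of $\Phi A$ contribute a matrix of squared Hilbert–Schmidt norm at most $C\delta^{2H}m$, by (3.1) summed over the blocks.
- The matrix $(I-\Phi)A$ is supported on at most $n/L$ rows, forming at most $L+1$ runs. By (5.9) with $k=\lceil m\rceil$, it lies within squared Hilbert–Schmidt distance $Cm/L$ of a matrix of rank at most $Cm/L+CL$.

Given $\eta\in\,]0,1/2[$, choose $\delta$ small and then $L$ large. For large $n$ we get $A=\Pi\Phi A+A_1+A_2$, with $\operatorname{rank}A_1\le\eta m$ and $\|A_2\|_2^2\le\eta^3m$. At most $\eta m$ singular values of $A_2$ exceed $\eta$, so Weyl's inequality gives
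$$s_{i+\lfloor2\eta m\rfloor}(A)\le s_i(\Pi\Phi A)+\eta .$$

Both $F$ and $x\mapsto F(x^2)$ are increasing and $1$-Lipschitz on $[0,\infty[$. Use (5.10) for $i\le2\eta m$ and for $i>\eta^{-1/2}m+1$, and the last inequality for the remaining $i$. This gives
$$\sum_iF(s_i(A)^2)\le\operatorname{tr}F(\tau^{-2}\Pi\Phi\Sigma\Phi\Pi)+\sqrt\eta\,m+1+m\Big(\int_0^{2\eta}+\int_{\eta^{-1/2}}^\infty\Big)F(Cx^{-2H-1})\,dx .$$
By Lemma 5.3, (F5) and (5.7), the first term is at most $(2\kappa+o_L(1))m$. Letting $n\to\infty$, $L\to\infty$ and then $\eta\to0$ proves (5.8).

**(c) Lower bounds.** Let $Q_0$ and $Q_1$ be the laws of $\tau\varepsilon$ and of $X-\mu+\tau\varepsilon$. Under $Q_0$, with independent standard normal $\zeta_i$ and $s_i=s_i(A)$,
$$\Lambda=\ln\frac{dQ_0}{dQ_1}=\frac12\sum_i\Big(\ln(1+s_i^2)-\frac{s_i^2}{1+s_i^2}\,\zeta_i^2\Big).$$
Its mean is at most $(\kappa+o(1))m$ by (5.8), and its variance is $O(m)$ by (5.10). So $Q_0(\Lambda>(\kappa+\eta)m)\to0$ for every $\eta>0$.

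Let $\pi(y)$ be the probability that $\tilde r\ne r_0$ on the data $y+\mu+Z$. By hypothesis $\int\pi\,dQ_0\ge1/2$, and hence
$$\mathbb P_{X+Z}(\tilde r\ne r_0)=\int\pi\,e^{-\Lambda}\,dQ_0\ge e^{-(\kappa+\eta)m}\big(\tfrac12-o(1)\big).$$
This proves (ii).

By (3.2), $\mu$ satisfies (5.3) with $r=r_0+1$. Lemma 5.1 then gives $\mathbb P_\mu(\hat r=r_0)\to0$. Thus (ii) applies to $\hat r$ with $z=0$, which completes the proof of (i). ∎

### 5.8 Proof of Lemma 5.3

We may take $\mu=0$. This does not affect A2.3, since $\mu^{(r_0)}$ is Lipschitz. Constants may now depend on $\delta$. Let $q=\lfloor\delta n/(2m)\rfloor$ and $h=q/n$. Then
$$q\to\infty,\qquad q=o(N),\qquad n/q\le Cm,\qquad\tau^{-2}h^{2H}\le C/q .$$

**(a) Reduction to differences.** Let $\mathsf D$ act on each block as the $p$-th cyclic difference at lag $q$, and as zero beyond $LN$. It commutes with $\Pi$. At frequency $u$, its multiplier has modulus $|e^{\mathrm i\omega_u}-1|^p$, where $\omega_u=2\pi uq/N$. For $k_0<u\le k_L$ and large $n$, we have $\omega_u\in[\delta^2,4]$. So $\mathsf D$ is invertible on the range of $\Pi$, and $G=\mathsf D^{-1}\Pi$ satisfies $\|G\|\le C$ and $G\mathsf D=\Pi$.

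Let $\chi(t)=\sum_i\varphi_L((nt-iN)/N)$. The taper vanishes near the ends of each block and $q=o(N)$, so $(\mathsf D\Phi X)_j=\Delta_h^p(\chi X)(j/n)$. Put $U_j=h^{-H}\chi(j/n)D_h(j/n)$. By Lemma 3.1,
$$\tau^{-1}\Pi\Phi X=\tau^{-1}h^HGU+\text{remainder}.$$
The first term has second moment $O(m)$, and the remainder has second moment $O(L^{4p}mh^2)=o(m)$. By the Cauchy–Schwarz inequality,
$$\big\|\tau^{-2}\Pi\Phi\Sigma\Phi\Pi-\tau^{-2}h^{2H}G(\operatorname{Cov}U)G^\top\big\|_1=o(m).\tag{5.11}$$

**(b) The local limit.** The covariance of two increments of $X^{(r_0)}$ is a linear combination of four mean square increments. Hence (5.1) and A2.3 give
$$h^{-2H}\operatorname{Cov}(D_h(t),D_h(t+vh))\to d_0(t)\rho(v),$$
locally uniformly in $(t,v)\in\,]0,1[\times\mathbb R$. Here $\rho$ is the covariance function of the $p$-th differences, at lag one, of the $r_0$-fold integrated standard fractional Brownian motion of index $\beta_0$. The identity
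$$|t|^{2\beta_0}=\frac{a_0}{2\pi}\int_{\mathbb R}|e^{\mathrm it\omega}-1|^2|\omega|^{-2\beta_0-1}d\omega$$
shows that
$$\rho(v)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm iv\omega}f(\omega)\,d\omega,\qquad f(\omega)=a_0|e^{\mathrm i\omega}-1|^{2p}|\omega|^{-2H-1}.$$

**(c) Comparison with a circulant matrix.** Choose an even $f_L\in C_c^\infty(\mathbb R)$ that equals $f$ on $[\delta^2,4]$ and satisfies $\|f-f_L\|_{L^2}\le1/L$. Let $\rho_L$ be its inverse Fourier transform, a Schwartz function.

Let $\mathsf C$ be the matrix that multiplies frequency $u$ of block $i$ by $d_0(i/L)\,q\,f_L(\omega_u)$ and vanishes beyond $LN$. By Poisson summation, for large $n$ its entries on block $i$ are
$$d_0(i/L)\sum_{l\in\mathbb Z}\rho_L\big((j-j'+lN)/q\big).$$
The terms $l\ne0$ form a matrix of squared Hilbert–Schmidt norm $O(q^2)=o(nq)$, for fixed $L$.

The remaining sum of squares is a Riemann sum in $t=j/n$ and $v=(j'-j)/q$. By Lemma 3.1(b), the entries of $\operatorname{Cov}U$ are bounded either by $C(1+|v|)^{2\beta_0-2}$ with $\beta_0<3/4$, or by $C(1+|v|)^{2\beta_0-4}$. Both functions are square integrable, so dominated convergence gives
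$$\frac{\|\operatorname{Cov}U-\mathsf C\|_2^2}{nq}\to\int_0^1\!\!\int_{\mathbb R}\Big(\varphi_L(Lt-\lfloor Lt\rfloor)^2d_0(t)\rho(v)-d_0\big(\tfrac{\lfloor Lt\rfloor}L\big)\rho_L(v)\Big)^2dv\,dt .$$
The right side tends to zero as $L\to\infty$.

Therefore $\tau^{-2}h^{2H}G(\operatorname{Cov}U-\mathsf C)G^\top$ has squared Hilbert–Schmidt norm at most $Cq^{-2}\,nq\,o_L(1)=m\,o_L(1)$. Its rank is at most $2m/\delta$, so its trace norm is $m\,o_L(1)$ as well.

Finally, $\tau^{-2}h^{2H}G\mathsf CG^\top$ vanishes on the kernel of $\Pi$. For $k_{j-1}<u\le k_j$, it multiplies frequency $u$ of block $i$ by
$$\tau^{-2}h^{2H}q\,a_0d_0(i/L)\,\omega_u^{-2H-1}=s\Big(\frac iL,\frac{un}{Nm}\Big)=s\Big(\frac iL,x_j\Big)+o_L(1),$$
uniformly in $i$, $j$ and $u$. It thus differs from $S$ by $m\,o_L(1)$ in trace norm. Together with (5.11), this proves the lemma. ∎
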